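# A direct proof of differentiability for probabilistic capacity maximization in a tree gas network

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
Maximizing the bookable capacities of a passive stationary gas network with tree topology and a single entry leads to a joint probabilistic constraint with nonconvex quadratic inequalities. Heitsch proved that the associated probability function is differentiable near every capacity vector at which zero random demand is strictly feasible. His assumptions are that the demand has a bounded continuous density and that every upper pressure bound exceeds every lower one. We give a short proof of this theorem from Fubini's theorem, dominated convergence and the fact that a nonzero polynomial vanishes only on a null set. It uses no constraint qualification, no surface measure and no general differentiability theorem. It also shows that the gradient is continuous and that the density need not be bounded. By a separate short argument we recover Heitsch's generalized rank 2 constraint qualification under its original assumptions.

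**KEYWORDS**
Probability functions; probabilistic constraints; tree gas networks; differentiability; preintegration

**MATHEMATICS SUBJECT CLASSIFICATION**
90B15; 90C15

## 1. Introduction

A gas network operator who offers additional capacity faces two kinds of uncertainty. The loads of existing customers can be described by a distribution fitted to past data, whereas new customers may nominate any amount up to the capacity they have booked. The operator therefore requires that, with high probability, the network can carry the random load together with every admissible new nomination. For the background we refer to [1]. Feasible loads are characterized in [2], and constraints that combine probabilistic and robust features were introduced for gas transport in [3].

Heitsch [4] studied this problem for trees with one entry. His main analytical result [4, Theorem 4.10] is the differentiability of the probability as a function of the capacities, under assumptions recalled in Section 4. The proof has three stages. A case analysis of the relative position of two paths in the tree gives a generalized rank 2 constraint qualification [4, Theorem 4.6]. The implicit function theorem and a covering argument then show that two faces of the feasible set meet in a set of surface measure zero [4, Lemma 4.9]. Finally, after a lower estimate for the constraint gradients, a general theorem of Kibzun and Uryasev [5, Theorem 2.4] is applied.

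The present note replaces all three stages, including the theorem from [5], by one direct argument. We take the pipe flows as coordinates, both for the loads and for the capacities. If all flows but one are frozen, a change of the corresponding capacity coordinate merely translates an interval. The partial derivative is therefore an integral of values at the two end points of that interval. The only thing to check is that these end points almost never lie on the boundary of a constraint that does not move.

Section 2 discusses related work and lists the tools. Section 3 states the model and changes coordinates. Section 4 contains the proof of the differentiability theorem. The constraint qualification is no longer needed for that purpose, but it is the other main result of [4], and Section 5 gives a short proof of it too.

## 2. Derivatives of probability functions

A probabilistic constraint has the form $\varphi(x)\ge p$, where $\varphi(x)=\mathbb P(g(x,\xi)\ge 0)$ and $\xi$ is a random vector. Smoothness of $g$ and of the density of $\xi$ does not imply smoothness of $\varphi$. General gradient formulae in terms of surface and volume integrals are given in [5, 6]. A second line of work uses the spheric-radial decomposition. It treats Gaussian vectors under convexity assumptions and a rank 2 condition [7], elliptically symmetric vectors with nonconvex quadratic constraints [8], and heterogeneous families of constraints [9]. For the capacity problem with a general continuous density, the only earlier proof we know is that of [4].

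Integrating out one variable before differentiating is a standard device, known as conditional Monte Carlo [10] or preintegration [11]. In [12] it is combined with a change of variables and applied to chance constraints. The insight that overlaps of constraint boundaries must be negligible comes from [4, 5], and we verify a version of this property by classical elimination of one variable. What is added here is the observation that, in flow coordinates, both steps become explicit for the capacity problem.

Apart from elementary calculus, we use only Fubini's theorem, dominated convergence and the following standard fact.

> **(Z)** The zero set of a nonzero real polynomial on $\mathbb R^d$ has Lebesgue measure zero.

Fact (Z) follows from Fubini's theorem by induction on $d$. As usual, $\mathbb R^0$ is a single point of measure one.

## 3. The capacity problem on a tree

### 3.1. The probabilistic constraint

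Consider a tree directed away from its root $0$, the entry. The exits are $\mathcal V=\{1,\dots,n\}$, numbered increasingly along every directed path, and $\mathcal V^+=\mathcal V\cup\{0\}$. We label each edge by its head, so that edges too are indexed by $\mathcal V$. Let $\Pi(k)$ be the set of edges on the path from $0$ to $k$, and write $t\succeq e$ if $e\in\Pi(t)$. Edge $e$ has a roughness coefficient $\phi_e>0$, and node $k$ has nonnegative pressure bounds $p_k^{\min}$ and $p_k^{\max}$.

Let $\mathcal J$ be the set of ordered pairs of distinct nodes in $\mathcal V^+$. For $j=(k,l)\in\mathcal J$ put

$$
\Pi_j^+=\Pi(k)\setminus\Pi(l),\qquad \Pi_j^-=\Pi(l)\setminus\Pi(k),\qquad c_j=(p_k^{\max})^2-(p_l^{\min})^2 .
$$

As in [4], we assume

$$
p_k^{\max}>p_l^{\min}\quad\text{for all }k,l\in\mathcal V^+, \tag{1}
$$

so that $c_j>0$ for all $j$. The constraint mappings of the capacity problem [4, (13)] are

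$$
\tilde g_j(x,z)=c_j+\sum_{e\in\Pi_j^+}\phi_e\Big(\sum_{t\succeq e}z_t\Big)^2-\sum_{e\in\Pi_j^-}\phi_e\Big(\sum_{t\succeq e}(z_t+x_t)\Big)^2 . \tag{2}
$$

For $x,z\ge0$, the inequalities $\tilde g_j(x,z)\ge0$ express that the load $z+y$ is technically feasible for every $y\in[0,x]$. We take (2) as the definition for all $x,z\in\mathbb R^n$. Given a random demand $\xi$, the probability function of [4, Theorem 4.10] is

$$
\varphi(x)=\mathbb P\big(\xi\ge0,\ \ \tilde g_j(x,\xi)\ge0\ \ \forall j\in\mathcal J\big). \tag{3}
$$

The capacity problem is to maximize a weighted sum of the components of $x\ge 0$ subject to $\varphi(x)\ge p$. Pairs containing the entry are included in $\mathcal J$, as they are in the problem [4, (14)]; see Example 4.5 on this point.

### 3.2. Reformulation in flow coordinates

Define a linear map $L:\mathbb R^n\to\mathbb R^n$ by

$$
(Lz)_e=\sqrt{\phi_e}\,\sum_{t\succeq e}z_t\qquad(e\in\mathcal V).
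$$

Up to scaling, $(Lz)_e$ is the flow through $e$ caused by the load $z$ (cf. [2]). The matrix of $L$ is triangular with positive diagonal, hence invertible. With $u=Lz$ and $a=Lx$, the mapping (2) becomes

$$
G_j(a,u)=c_j+\sum_{e\in\Pi_j^+}u_e^2-\sum_{e\in\Pi_j^-}(u_e+a_e)^2 . \tag{4}
$$

The condition $z\ge 0$ becomes $\ell_t(u)\ge0$ for $t\in\mathcal V$, where $\ell_t(u)=(L^{-1}u)_t$ is a nonzero linear form. We call the functions $G_j$ and $\ell_t$ the *constraints*, and write $M(a)$ for the set of all $u$ at which they are all nonnegative.

If $\xi$ has a continuous density, then $L\xi$ has a continuous density $f$, and

$$
\varphi(x)=\psi(Lx),\qquad\text{where}\quad\psi(a)=\int_{M(a)}f(u)\,du . \tag{5}
$$

For the pair $j=(0,e)$ we have $\Pi_j^+=\emptyset$ and $e\in\Pi_j^-$. Consequently,

$$
(u_e+a_e)^2\le c_{(0,e)}\qquad\text{for all }u\in M(a),\ e\in\mathcal V. \tag{6}
$$

## 4. Differentiability of the probability function

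We treat one partial derivative of $\psi$ at a time.

**Definition 4.1:** Fix an edge $e$. Write $u=(s,v)$ and $a=(\alpha,b)$, where $s=u_e$, $\alpha=a_e$, and $v,b\in\mathbb R^{n-1}$ collect the other coordinates. A constraint $G_j$ with $e\in\Pi_j^-$ is called *moving*. It has the form

$$
G_j(a,u)=A_j(b,v)-(s+\alpha)^2
$$

with a polynomial $A_j$. All other constraints, including the $\ell_t$, are called *fixed*. They do not depend on $\alpha$.

**Lemma 4.2:** *Assume (1), fix $e$, and let $a$ satisfy $G_j(a,0)\ne0$ for all $j\in\mathcal J$. Then, for almost every $v\in\mathbb R^{n-1}$, no moving constraint has a zero $s\in\mathbb R$ in common with a fixed constraint.*

**Proof:** Take one moving constraint $G_j=A(v)-(s+\alpha)^2$ and one fixed constraint, suppressing $b$ in the notation. There are finitely many such pairs. By (Z), it suffices to find a nonzero polynomial $R(v)$ that vanishes whenever the two have a common zero $s$. The fixed constraint has one of three forms.

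(i) *It does not involve $s$.* Let $R$ be the constraint itself. It is either a nonzero linear form or some $G_i$, and in the latter case $R(-b)\ge c_i>0$ by (4).

(ii) *It is a nonzero multiple of $s-\lambda(v)$ with $\lambda$ linear.* Let $R(v)=A(v)-(\lambda(v)+\alpha)^2$. Then $R(0)=G_j(a,0)\neq0$.

(iii) *It is $G_i=B(v)+s^2$.* At a common zero we have $B=-s^2$ and $A+B-\alpha^2=2\alpha s$, so we may take

$$
R=(A+B-\alpha^2)^2+4\alpha^2B .
$$

By (4), $A(-b)\ge c_j>0$ and $B(-b)\ge c_i>0$. At $v=-b$ both summands of $R$ are thus nonnegative. The first is positive if $\alpha=0$, and the second if $\alpha\ne0$. Hence $R(-b)>0$. ∎

We can now prove the main result. Its last sentence contains [4, Theorem 4.10].

**Theorem 4.3:** *Assume (1), and let $\xi$ have a continuous density on $\mathbb R^n$. Then the probability function (3) is continuously differentiable on the open set*

$$
W=\{x\in\mathbb R^n\mid \tilde g_j(x,0)\ne0\ \ \forall j\in\mathcal J\}.
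$$

*In particular, it is differentiable on a neighbourhood of every $\bar x\ge0$ such that $\tilde g_j(\bar x,0)>0$ for all $j\in\mathcal J$.*

**Proof:** By (5), it suffices to show that every partial derivative $\partial\psi/\partial a_e$ exists and is continuous on the open set $L(W)$. Fix $e$ and use the notation of Definition 4.1. At least one constraint is moving, namely $G_{(0,e)}$, so we can define continuous functions

$$
m(b,v)=\min_{j:\ e\in\Pi_j^-}A_j(b,v),\qquad r=r(b,v)=\sqrt{\max\{m(b,v),0\}} .
$$

Let $F(b,s,v)$ equal $f(s,v)$ if all fixed constraints are nonnegative, and $0$ otherwise. The moving constraints together say that $(s+\alpha)^2\le m(b,v)$. Therefore

$$
\psi(\alpha,b)=\int_{\mathbb R^{n-1}}\int_{-r-\alpha}^{r-\alpha}F(b,s,v)\,ds\,dv . \tag{7}
$$

Here $\alpha$ occurs only in the limits of the inner integral. Put

$$
H(a,v)=F(b,-r-\alpha,v)-F(b,r-\alpha,v),\qquad D_e(a)=\int_{\mathbb R^{n-1}}H(a,v)\,dv . \tag{8}
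$$

If $r=0$, then $H=0$. If $r>0$, each nonzero term of $H$ is the value of $f$ at a point $(s,v)\in M(a)$. By (6), these points lie in one compact set as long as $a$ stays in a bounded set. For such $a$ we therefore have

$$
|H(a,v)|\le C\,\mathbf 1_K(v) \tag{9}
$$

with a constant $C$ and a compact set $K$ independent of $a$.

When $\alpha$ is replaced by $\alpha'$, the inner integral in (7) changes by $\int_\alpha^{\alpha'}H((\tau,b),v)\,d\tau$, as the substitutions $s=\pm r-\tau$ show. By (9), Fubini's theorem applies and gives

$$
\psi(\alpha',b)-\psi(\alpha,b)=\int_\alpha^{\alpha'}D_e(\tau,b)\,d\tau . \tag{10}
$$

It remains to show that $D_e$ is continuous at each point $a=(\alpha,b)\in L(W)$. Let $v$ lie outside the null set that Lemma 4.2 gives for this $a$. If $m(b,v)<0$, then $H(\cdot,v)$ vanishes near $a$. If $m(b,v)\ge0$, then both numbers $s_\pm=\pm r-\alpha$ are zeros of a moving constraint, namely one attaining the minimum $m(b,v)$. By the lemma, no fixed constraint vanishes at $(b,s_\pm,v)$. Each fixed constraint thus keeps its sign near these points, so $F$ is continuous there.

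In both cases $H(\cdot,v)$ is continuous at $a$. By (9) and dominated convergence, so is $D_e$. Now (10) yields $\partial\psi/\partial a_e=D_e$ on $L(W)$. ∎

The proof also provides the gradient. By the chain rule,

$$
\frac{\partial\varphi}{\partial x_t}(x)=\sum_{e\in\Pi(t)}\sqrt{\phi_e}\,D_e(Lx)\qquad(x\in W,\ t\in\mathcal V).
$$

We close the section with two examples on the hypotheses. In both, all $\phi_e$ and all $c_j$ equal $1$.

**Example 4.4:** The restriction to $W$ cannot simply be dropped. For a single pipe and a standard Gaussian $\xi$, we have $\varphi(x)=\mathbb P(0\le\xi\le1-x)$ for $x\ge0$. This function has a kink at $x=1$, where $\tilde g_{(0,1)}(x,0)=0$.

**Example 4.5:** Theorem 4.10 of [4] concerns the problem [4, (14)], in which the node indices start at $0$. In the index set displayed before [4, Corollary 4.8] they start at $1$. We read this as a misprint, because the statement is false if the pairs containing the entry are omitted.

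Indeed, on the path $0\to1\to2$ only the mappings $1-(z_2+x_2)^2$ and $1+z_2^2$ would remain. Let $\theta$ be the standard Gaussian density and $h(t)=\max\{0,t(\tfrac12-t)\}$. Then $2h(z_2)\,\theta(h(z_2)z_1)$ is a bounded continuous probability density on $\mathbb R^2$. Its integral over $z_1\ge0$ is $1$ for $0<z_2<\frac12$ and $0$ otherwise. Near $\bar x=(\frac14,\frac12)$ the probability function would equal $\min\{\frac12,1-x_2\}$. This is not differentiable at $\bar x$, although all $\tilde g_j(\bar x,0)$ are positive.

## 5. The generalized rank 2 constraint qualification

Flow coordinates also remove the case analysis from the proof of [4, Theorem 4.6]. Let $g_j(z)=\tilde g_j(0,z)$ denote the feasibility constraints without extra capacity. In [4] the theorem is phrased in terms of translates of the $g_j$, and these translates are the functions $\tilde g_j(x,\cdot)$.

**Theorem 5.1:** *Assume (1). Let $x,z\ge0$ and $i,j\in\mathcal J$ satisfy $\tilde g_i(x,z)=\tilde g_j(x,z)=0$. Then at least one of the following holds:*

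(a) *The gradients $\nabla_z\tilde g_i(x,z)$ and $\nabla_z\tilde g_j(x,z)$ are linearly independent.*

(b) *At least two components of $z$ vanish.*

(c) *One constraint is redundant: $g_i\ge g_j$ on $\mathbb R^n$, or $g_j\ge g_i$ on $\mathbb R^n$.*

**Proof:** Put $u=Lz\ge0$, $a=Lx\ge0$ and $w^j=\frac12\nabla_uG_j(a,u)$. Let $\sigma_e^j$ be $1$ on $\Pi_j^+$, $-1$ on $\Pi_j^-$ and $0$ elsewhere. In these three cases $w_e^j$ equals $u_e$, $-(u_e+a_e)$ and $0$, respectively. Since $u,a\ge0$, the equation $G_j(a,u)=0$ reads

$$
\sum_{e\in\mathcal V}w_e^j\,|w_e^j|=-c_j<0 . \tag{11}
$$

The same holds for $i$. In particular, $w^i$ and $w^j$ each have a negative entry.

Suppose that (a) fails. As $L$ is invertible, $w^i=\lambda w^j$ for some real $\lambda$. By (11), $c_i=\lambda|\lambda|c_j$, so $\lambda>0$. Choose $e$ with $w_e^j<0$. Then also $w_e^i<0$, and both entries must equal $-(u_e+a_e)$. Hence $\lambda=1$, which gives $w^i=w^j$ and $c_i=c_j$.

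Let $E=\{e\mid\sigma_e^i\ne\sigma_e^j\}$. If $z_e>0$, then $u_e>0$, and so $\sigma_e^i=\operatorname{sign}w_e^i=\operatorname{sign}w_e^j=\sigma_e^j$. Thus $z_e=0$ for all $e\in E$, and (b) holds if $|E|\ge2$. Otherwise the sum in

$$
g_i(y)-g_j(y)=\sum_{e\in E}(\sigma_e^i-\sigma_e^j)\,(Ly)_e^2\qquad(y\in\mathbb R^n)
$$

has at most one term, and (c) follows. ∎

## Conclusion

For a tree with one entry, each capacity variable in flow coordinates acts by translating an interval. Under the pressure condition (1) and for a continuous density, this gives continuous differentiability of the probability function at every $x$ for which no $\tilde g_j(x,0)$ vanishes. The same coordinates reduce the generalized rank 2 condition to the identity (11). Both arguments rely on the flows being linear in the loads, and we make no claim for networks with cycles.
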